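# Restricted Causal Inference with the Fewest Hidden Variables

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Belief networks learned from data often need hidden variables, and independence tests with large conditioning sets are unreliable. Kłopotek's algorithm r(k)CIA [4] addresses both difficulties. It modifies the CI algorithm of Spirtes, Glymour and Scheines [12] so that at most $k$ variables are conditioned on, and it returns a network compatible with the data. Spirtes [11] proved that FCI remains sound when stopped at order $k$, and Rohekar et al. [10] refined that procedure.

These algorithms do not determine how many hidden variables the test results require. The output of r(k)CIA has one for each bidirected edge. If $s$ variables share one hidden cause and each has a visible parent of its own, this makes $\binom s2$ hidden variables where one is enough.

Whether the results can be explained with *no* hidden variable is well understood. Verma and Pearl [14] treated unrestricted order, Pearl and Wermuth [8] and Textor et al. [13] treated $k=0$, and Wienöbst and Liśkiewicz [15] gave a polynomial algorithm for every fixed $k$. Kocaoglu [5] characterised the corresponding equivalence classes. For $h$ hidden variables, Textor et al. [13, Theorem 7.3] proved NP-completeness when $k=0$ and $h$ is part of the input; see also [6]. I know of no published polynomial algorithm for even one hidden variable at a bounded order $k\ge1$, and of no hardness result for a fixed $h$.

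This paper determines the complexity for all fixed $k$ and $h$. It gives an algorithm that uses the same tests as r(k)CIA and reproduces their results exactly, with the least possible number of hidden variables. **At every fixed order $k$, the problem is polynomial for $h\le2$ and NP-complete for each $h\ge3$.** For fixed $h\ge3$ the algorithm is exponential only in the number of certain bidirected edges, and this is unavoidable under the Exponential Time Hypothesis (ETH). The main step is a normal form: the edges between visible variables can be fixed in advance without losing optimality.

## 2 Basic Definitions

Let $V$ be the set of $n$ visible variables. A *network* is a dag on $V$ and some hidden nodes. A *mixed graph* on $V$ has directed and bidirected edges and no directed cycle; a pair of nodes may carry one edge of each kind. We write $\mathrm{pa}(v)$ for the parents of $v$, $\mathrm{sp}(v)$ for its spouses (neighbours along bidirected edges), and $\mathrm{An}(\cdot)$ for ancestors. Every node is its own ancestor.

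A path is *open given $S$* if its colliders are in $\mathrm{An}(S)$ and its other inner nodes are outside $S$. Allowing walks in place of paths does not change which pairs are connected. For a network or mixed graph $G$, let $I(G)$ be the set of triples $(a,b\mid S)$ over $V$ such that no path from $a$ to $b$ is open given $S$. Let $I_k(G)$ consist of those with $|S|\le k$. Graphs with the same $I(G)$ are *equivalent*.

The data are a list $\mathcal I$ of triples with $|S|\le k$; unlisted triples of that order are dependencies. A graph $G$ *explains* $\mathcal I$ if $I_k(G)=\mathcal I$. Let $h(\mathcal I)$ be the least number of hidden nodes in an explaining network. If the tests are correct and the distribution is faithful up to order $k$, the true network explains $\mathcal I$. Then $h(\mathcal I)$ is the best lower bound on its number of hidden variables that the tests provide.

A *labelling* $T$ gives each $v\in V$ a set $T(v)\subseteq\{1,\dots,h\}$. Put $H_i=\{v:i\in T(v)\}$. For a dag $D$ on $V$, the mixed graph $D+T$ is $D$ with $u\leftrightarrow v$ added whenever $u$ and $v$ share a label.

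A path between $a$ and $b$ is *inducing* if all its inner nodes are colliders in $\mathrm{An}(a,b)$. A *maximal ancestral graph* (MAG) is a mixed graph in which no node is an ancestor of a spouse and every nonadjacent pair can be separated. Call a MAG *reduced* if each of its bidirected edges occurs in every equivalent MAG. We use four known facts.

* **(F1)** [2] The graph $D+T$ is equivalent to the network obtained from $D$ by adding parentless hidden nodes $1,\dots,h$ with child sets $H_1,\dots,H_h$. Every network with $h$ hidden nodes is equivalent to some $D+T$ with $h$ labels, namely its latent projection.
* **(F2)** [9, 12] Two nodes $a,b$ of a mixed graph cannot be separated iff an inducing path joins them. Otherwise $\mathrm{An}(a,b)\setminus\{a,b\}$ separates them. Join each inseparable pair by $a\to b$ if $a\in\mathrm{An}(b)$, and by $a\leftrightarrow b$ if neither is an ancestor of the other. The result is an equivalent MAG with the same ancestor relation.
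* **(F3)** [16] From the skeleton of a MAG and one separating set for each nonadjacent pair, the FCI rules find all invariant arrowheads in polynomial time. Replace each $\circ\!\!\to$ by $\to$, and orient the $\circ\!\!-\!\!\circ$ edges acyclically without unshielded colliders. The result is an equivalent reduced MAG.
* **(F4)** [18, Proposition 2, Lemma 2 and the proof of Theorem 2] Every MAG $K$ has an equivalent reduced MAG containing all directed edges of $K$. Two equivalent reduced MAGs are connected by a sequence of equivalent MAGs. Each step reverses an edge $a\to b$ with $\mathrm{pa}(b)=\mathrm{pa}(a)\cup\{a\}$ and $\mathrm{sp}(a)=\mathrm{sp}(b)$.

The algorithm needs the following further notions.

**(i)** A pair is *$k$-inseparable* if no set of at most $k$ nodes separates it. The *$k$-closure* $K_k(G)$ of a mixed graph joins the $k$-inseparable pairs, oriented as in (F2). A MAG is *$k$-closed* if its nonadjacent pairs can all be separated by at most $k$ nodes.

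**(ii)** An edge $a\leftrightarrow b$ of a $k$-closed MAG $M$ is *essential* if, after its deletion, some set of at most $k$ nodes separates $a$ and $b$.

**(iii)** In $M$, write $u\prec v$ if $u\to v$ and $\mathrm{pa}(u)\subseteq\mathrm{pa}(v)$. This relation is transitive. Distinct nodes are *apart* if none of $u\leftrightarrow v$, $u\prec v$, $v\prec u$ holds.

**(iv)** A labelling is *admissible* for $M$ if:

* **(A1)** nodes that are apart share no label;
* **(A2)** if $u\to v$ and $u,v$ share a label, then $T(u)\subseteq T(v)$;
* **(A3)** the two ends of every essential edge share a label.

## 3 The Algorithm

**The Minimal Restricted Causal Inference Algorithm (m(k)CIA)**

Input: a list $\mathcal I$ of independences of order at most $k$, and a bound $h$.

Output: a network with at most $h$ hidden nodes that explains $\mathcal I$, or "none".

**A)** Join the pairs that occur in no triple of $\mathcal I$. For each other pair, record one separating set.

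**B)** Orient this graph as in (F3) and call the result $M$. Answer "none" unless the construction yields a mixed graph with $I_k(M)=\mathcal I$.

**C)** Find the essential edges of $M$. Let $m$ be their number and $W$ the set of their ends.

**D)** Look for an admissible labelling as follows, starting from empty labels. Answer "none" on failure.

* **(D0)** If $h=0$, succeed iff $W=\emptyset$.
* **(D1)** If $h=1$, succeed iff no two nodes of $W$ are apart, and put $H_1=W$.
* **(D2)** If $h=2$, call $u\in W$ *free* if no node reachable from $u$ by a directed path within $W$, including $u$, is apart from a node of $W$. Give the free nodes both labels. Give each other node of $W$ exactly one label, so that among these nodes those that are apart differ and the ends of essential edges agree. This is a system of parity equations.
* **(D3)** If $h\ge3$, try each of the $h^m$ ways to choose one label per essential edge. Give each chosen label to both ends of its edge. While some $u\to v$ violates (A2), replace $T(v)$ by $T(u)\cup T(v)$. Succeed if the result satisfies (A1).

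**E)** Output the directed edges of $M$, together with parentless hidden nodes whose child sets are $H_1,\dots,H_h$.

**End of m(k)CIA**

Running step D for $h=0,1,2,\dots$ gives a network with the fewest hidden nodes. This stops by $h=m$, since a separate label for each essential edge is admissible.

## 4 Differences to Kłopotek's r(k)CIA Algorithm

Steps A and B correspond to the whole of r(k)CIA, with the later orientation rules of [16]. No additional tests are made, and the proofs below do not depend on those of [4].

Step C discards the bidirected edges that are already accounted for at order $k$. The $k$-closure is due to Kocaoglu, who defined it for dags without hidden nodes. In our terms, his Theorem 3.9 in [5] says that the closures of such dags have no essential edge. Lemmas 1 and 2 below adapt ideas of [5] and [11] to mixed graphs.

Step D lets one hidden node account for many edges. It also allows a hidden node to be a parent of both ends of a directed edge. The relation $\prec$ that governs this is related to Zhang's invisible edges [17].

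The graph $M$ keeps the guarantee of r(k)CIA: its independences, of any order, hold in every explaining network (Lemma 2). The smaller network of step E is exact up to order $k$, but may display additional independences of higher order. To exclude these, perform step C with $n$ in place of $k$. Since $M$ is also $n$-closed, Lemma 8 shows that the output then has the fewest hidden nodes among networks equivalent to $M$.

## 5 Properties of the Algorithm

Let $t$ be the number of triples of order at most $k$. For fixed $k$ it is $O(n^{k+2})$.

**Theorem.** *Let $k\ge0$.*

**(a)** *If $\mathcal I$ has an explaining network, then $h(\mathcal I)$ is the least number of labels in an admissible labelling of $M$, whatever choices are made in step B. The algorithm m(k)CIA is correct on every input.*

**(b)** *It runs in time $\mathrm{poly}(n,t)$ for $h\le2$, and in time $h^m\,\mathrm{poly}(n,t,h)$ for $h\ge3$.*

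**(c)** *For all fixed $k\ge0$ and $h\ge3$, deciding whether $h(\mathcal I)\le h$ is NP-complete, and under ETH it cannot be done in time $2^{o(m)}\mathrm{poly}(n)$. For all fixed $k$ and $\varepsilon>0$, approximating $h(\mathcal I)$ within a factor $n^{1/2-\varepsilon}$ is NP-hard.*

### 5.1 The closure

Every node of an open path is an ancestor of one of its ends or of the conditioning set. This gives an observation used several times.

$(*)$ *A path between $a$ and $b$ that is open given $S\cap\mathrm{An}(a,b)$ lies in $\mathrm{An}(a,b)$ and is open given $S$.*

In particular, whether $a,b$ are $k$-inseparable depends only on the subgraph induced by $\mathrm{An}(a,b)$.

**Lemma 1.** *Let $a,b$ be $k$-inseparable in a mixed graph $G$, with $b\notin\mathrm{An}(a)$. Let $e$ be $a\to b$ if $a\in\mathrm{An}(b)$, and $a\leftrightarrow b$ otherwise. Adding $e$ does not change $I_k(G)$.*

*Proof.* The ancestor relation does not change. Take a path that uses $e$ and is open given $S$, where $|S|\le k$. By $(*)$, $G$ has a path $Q$ from $a$ to $b$ inside $\mathrm{An}(a,b)$ that is open given $S\setminus\{a,b\}$. It has an arrowhead at $b$, because $b$ has no child in $\mathrm{An}(a,b)$.

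If $e$ is bidirected, $Q$ has an arrowhead at $a$ for the same reason. Substituting $Q$ for $e$ gives an open walk in $G$.

If $e$ is directed, then $a\notin S$. When $a\in\mathrm{An}(S)$, the node $a$ blocks neither as a collider nor as a non-collider, and we again substitute $Q$. Otherwise we substitute a directed path from $a$ to $b$, which avoids $S$. ∎

**Lemma 2.** *For a mixed graph $G$, the closure $K=K_k(G)$ is a $k$-closed MAG with*
$$I_k(K)=I_k(G),\qquad I(K)=I(G\cup K)\subseteq I(G).$$
*On input $I_k(G)$, step B produces a reduced MAG equivalent to $K$. Hence graphs with the same $I_k$ have equivalent closures.*

*Proof.* Repeated use of Lemma 1 gives $I_k(G\cup K)=I_k(G)$. So every pair that is nonadjacent in $K$ is separated in $G\cup K$ by at most $k$ nodes. Thus $K$ is the MAG that (F2) assigns to $G\cup K$, which proves the first sentence. Step A finds the skeleton of $K$ and separating sets valid in $K$, so (F3) applies. ∎

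In Lemmas 3–7, $M$ is any $k$-closed MAG and $D$ is its directed part.

**Lemma 3.** *Deleting all inessential bidirected edges of $M$ does not change $I_k(M)$.*

*Proof.* Reinsert the deleted edges $a\leftrightarrow b$ in order of increasing $|\mathrm{An}(a,b)|$. Neither $a$ nor $b$ has a proper descendant in $\mathrm{An}(a,b)$. So any other bidirected edge inside this set has a strictly smaller ancestor set, and is already present when $a\leftrightarrow b$ is inserted.

At that moment the current graph agrees on $\mathrm{An}(a,b)$ with $M$ minus this edge. Hence $a,b$ are $k$-inseparable in it, and Lemma 1 applies. ∎

### 5.2 Admissible labellings

**Lemma 4.** *Suppose $T$ satisfies (A1) and (A2). If $D+T$ has a path between two nodes that is open given $S$, it has one whose edges also belong to $M$. If $T$ is admissible, then $I_k(D+T)=I_k(M)$.*

*Proof.* Take a shortest open path, and among these one with the fewest bidirected edges. Suppose it contains an edge $u\leftrightarrow v$ that is not in $M$. By (A1) and (A2) we may assume $u\prec v$ and $T(u)\subseteq T(v)$.

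If $u$ is not a collider on the path, replace the edge by $u\to v$. If $u$ is a collider, its other edge is $x\to u$ or $x\leftrightarrow u$. Then $D+T$ contains $x\to v$ or $x\leftrightarrow v$ respectively, and we can bypass $u$. In both cases the path stays open, contradicting its choice.

It follows that $I(M)\subseteq I(D+T)$. Under (A3), $D+T$ contains all essential edges, so Lemma 3 gives $I_k(D+T)\subseteq I_k(M)$. ∎

**Lemma 5.** *If $I_k(D+T_0)=I_k(M)$, then $M$ has an admissible labelling $T$ with the same number of labels. Moreover, there is a reflexive symmetric relation $\sim$ ("linked"), with $N[v]=\{u:u\sim v\}$, such that:*

* **(L1)** *spouses in $M$ are linked, nodes sharing a label of $T$ are linked, and distinct linked nodes are adjacent in $M$;*
* **(L2)** *if $u\to v$ and $u\sim v$, then $u\prec v$, $N[u]\subseteq N[v]$ and $T(u)\subseteq T(v)$.*

*Proof.* The graphs $D+T_0$ and $M$ have the same ancestor relation and the same $k$-inseparable pairs, so $K_k(D+T_0)=M$. By Lemma 2, $F=(D+T_0)\cup M$ is equivalent to $M$. Therefore inducing paths of $F$ join only nodes that are adjacent in $M$.

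Put $u\sim v$ if $u=v$ or $F$ has a path of bidirected edges from $u$ to $v$ inside $\mathrm{An}(u,v)$. Such a path is inducing, so (L1) holds for $T_0$.

Let $u\to v$, and let $Q\subseteq\mathrm{An}(v)$ be a path witnessing $u\sim v$. Any parent $p$ of $u$ is joined to $v$ by an inducing path: the final part of $Q$ if $p$ is on $Q$, and $p\to u$ followed by $Q$ otherwise. Hence $p\to v$, and so $u\prec v$. If $w\sim u$, concatenation gives a bidirected walk from $w$ to $v$ inside $\mathrm{An}(w,v)$. Hence $N[u]\subseteq N[v]$.

Now enlarge each label class of $T_0$ to a maximal set $H_i$ of pairwise linked nodes, and let $T$ be the resulting labelling. For $u,v$ as above, $u\in H_i$ implies $H_i\subseteq N[u]\subseteq N[v]$, so $v\in H_i$ by maximality. This proves (L1) and (L2), and these imply (A1) and (A2).

Finally, let $a\leftrightarrow b$ be essential, and let $S$ with $|S|\le k$ separate $a,b$ once that edge is deleted. The set $S$ does not separate them in $D+T_0$, and so not in $D+T$. Lemma 4 gives an open path common to $D+T$ and $M$. It must be the edge $a\leftrightarrow b$, which proves (A3). ∎

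### 5.3 The normal form

Lemmas 4 and 5 settle the problem when the directed part is prescribed. An explaining network may, however, have different adjacencies and orientations from $M$. Even the set of essential edges varies between equivalent MAGs. The next two lemmas show how to reverse an edge without paying an extra hidden node.

**Lemma 6.** *Let $z\leftrightarrow u$ and $z\leftrightarrow v$ be distinct edges of $M$, with $\mathrm{pa}(u)\subseteq\mathrm{pa}(v)$ and $\mathrm{sp}(u)\subseteq\mathrm{sp}(v)$. If $z\leftrightarrow v$ is essential, so is $z\leftrightarrow u$.*

*Proof.* Let $S$, with $|S|\le k$, separate $z,v$ after deletion of $z\leftrightarrow v$. Suppose $z\leftrightarrow u$ is inessential. By $(*)$, some other path from $z$ to $u$ lies in $\mathrm{An}(z,u)$ and is open given $S\setminus\{u\}$. Its last edge is $x\to u$ or $x\leftrightarrow u$, with $x\ne z$.

The path avoids $v$. Indeed, $v\notin\mathrm{An}(z)$ because they are spouses, and $v\in\mathrm{An}(u)$ would make $v$ an ancestor of one of its own parents. Redirect the last edge to $v$. The new path avoids the edge $z\leftrightarrow v$ and is open given $S$, a contradiction. ∎

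**Lemma 7.** *Let $a\to b$ be an edge of $M$ with $\mathrm{pa}(b)=\mathrm{pa}(a)\cup\{a\}$ and $\mathrm{sp}(a)=\mathrm{sp}(b)$. If $I_k(D+T_0)=I_k(M)$, then $M$ has an admissible labelling $T'$ with the same number of labels and $T'(a)=T'(b)$.*

*Proof.* Take $T$ and $\sim$ from Lemma 5. Put $P=\mathrm{pa}(a)$, $Z=\mathrm{sp}(a)$, $\alpha=T(a)$ and $\beta=T(b)$.

*Case 1: $Z=\emptyset$.* No essential edge meets $a$ or $b$. Remove all their labels.

*Case 2: $\alpha\subseteq\beta$.* Put $T'(a)=\beta$ and change nothing else. Condition (A3) persists, and the pair $a,b$ satisfies (A1) and (A2). Any other node $v$ with a label in $\beta$ is linked to $b$, so there are three possibilities.

* If $v\in Z$, then $v\leftrightarrow a$.
* If $v\in P$, then $v\prec b$ and $T(v)\subseteq\beta$ by (L2). Since $a\notin\mathrm{pa}(v)$, we get $v\prec a$.
* If $v$ is a child of $b$, then $a\prec b\prec v$ and $\beta\subseteq T(v)$.

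So $T'$ is admissible.

*Case 3: $Z\ne\emptyset$ and $\alpha\not\subseteq\beta$.* Then $\alpha\neq\emptyset$. Also $a\not\sim b$ by (L2), and hence $\alpha\cap\beta=\emptyset$.

Let $Y_a$ be the set of children of $a$ linked to $a$. Define $Y_b$ in the same way for $b$, and put $Y=Y_a\cup Y_b$. By (L2), every $y\in Y$ satisfies $P\cup\{a\}\subseteq\mathrm{pa}(y)$ and $Z\subseteq N[y]$. The sets $P$, $Z$, $\{a,b\}$ and $Y$ are disjoint, and by (L1)
$$N[a]\subseteq P\cup Z\cup\{a\}\cup Y_a,\qquad N[b]\subseteq P\cup Z\cup\{b\}\cup Y_b .$$
We record two properties.

1. The nodes of $Y_a$ are pairwise linked, and a linked child of a node of $Y_a$ is again in $Y_a$. The same holds for $Y_b$. Both statements follow directly from (L2).
2. If $y$ lies in exactly one of $Y_a,Y_b$, then $Z\subseteq\mathrm{sp}(y)$. To see this, note that each $z\in Z$ is adjacent to $y$. The edge $y\to z$ would make $a$ an ancestor of its spouse. The edge $z\to y$ would give $a,b\in N[z]\subseteq N[y]$, and so $y\in Y_a\cap Y_b$.

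For $i\in\alpha\cup\beta$ put $O_i=H_i\cap(P\cup Z)$. By (L1) and (L2), the classes $H_i$ have the form shown on the left below. We replace them by the classes on the right and keep all others.
$$
\begin{array}{lll}
i\in\alpha: & H_i=O_i\cup\{a\}\cup Y_a, & H_i'=O_i\cup\{a,b\}\cup Y_b,\\[2pt]
i\in\beta: & H_i=O_i\cup\{b\}\cup Y_b, & H_i'=O_i\cup Y_a .
\end{array}
$$
Then $T'(a)=T'(b)=\alpha$. Labels change only at $b$ and on the symmetric difference $Y_a\triangle Y_b$.

*Conditions (A1) and (A2).* The nodes of each new class are pairwise adjacent. This follows from property 1, because $P\cup Z$ is completely adjacent to $\{a,b\}\cup Y$, and $a,b$ are parents of all of $Y_b$. It remains to take an edge $u\to v$ whose ends share a label $i$ under $T'$, and to show $u\prec v$ and $T'(u)\subseteq T'(v)$.

* Let $u\in Z$. By property 2, $v\notin\{b\}\cup(Y_a\triangle Y_b)$. So the labels of $u$ and $v$ are unchanged.
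* Let $u\in\{a,b\}$. Then $i\in\alpha$ and $v\in\{b\}\cup Y_b$. So $u\prec v$ and $\alpha\subseteq T'(v)$.
* Let $u\in Y$. If $i\in\alpha\cup\beta$, then $u,v$ are both in $Y_b$ or both in $Y_a$. Otherwise they share an unchanged label. In either case $u\sim v$, so $u\prec v$ and $T(u)\subseteq T(v)$. By property 1, $v$ lies in each of $Y_a,Y_b$ that contains $u$. Hence $T'(u)\subseteq T'(v)$.
* Let $u\in P$ have a label in $\gamma$, where $\gamma$ is $\alpha$ or $\beta$. By (L2), $\mathrm{pa}(u)\subseteq P$ and $T(u)\subseteq\gamma$, so $i\in\gamma$. If $v\in O_i$, the labels of $u$ and $v$ are unchanged. Otherwise $P\subseteq\mathrm{pa}(v)$ and $\gamma\subseteq T'(v)$.
* For any other $u$, the set $T'(u)=T(u)$ avoids $\alpha\cup\beta$. So only unchanged classes are involved.

*Condition (A3).* Consider an essential edge inside $H_i$, where $i\in\alpha\cup\beta$, with at least one end whose labels changed. Either it joins some $z\in Z$ to a node $v\in\{b\}\cup(Y_a\triangle Y_b)$, or it lies inside $Y_b$, or it lies inside $Y_a$.

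* If $v\in\{b\}\cup(Y_b\setminus Y_a)$, property 2 and Lemma 6 show that $z\leftrightarrow a$ is essential. So $z$ has a label in $\alpha\subseteq T'(v)$.
* If $v\in Y_a\setminus Y_b$, they show that $z\leftrightarrow b$ is essential. So $z$ has a label in $\beta\subseteq T'(v)$.
* An edge inside $Y_b$ is covered by any label of $\alpha\ne\emptyset$.
* An edge inside $Y_a$ is covered by any label of $\beta$, so we must show $\beta\ne\emptyset$. Once the edge is deleted, some set of at most $k$ nodes separates its ends. This set contains their common parents, which include $P\cup\{a\}=\mathrm{pa}(b)$. So $|\mathrm{pa}(b)|\le k$. If $\beta$ were empty, $b$ would have no spouse in $D+T$. Then $\mathrm{pa}(b)$ would separate $b$ from any $z\in Z$, since $z$ is neither a parent nor a descendant of $b$. But $b$ and $z$ are adjacent in $M$, and $I_k(D+T)=I_k(M)$ by Lemma 4. This is a contradiction. ∎

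**Lemma 8.** *Let $M$ be a reduced $k$-closed MAG. Some network with $h$ hidden nodes explains $I_k(M)$ iff $M$ has an admissible labelling with $h$ labels.*

*Proof.* Sufficiency follows from Lemma 4 and (F1).

For necessity, (F1) gives a graph $G=D_0+T$ with $h$ labels and $I_k(G)=I_k(M)$. By Lemma 2, $K=K_k(G)$ is equivalent to $M$. It contains $D_0$. By (F4) there is an equivalent reduced MAG $M_1$ whose directed part $D_1$ contains that of $K$.

We claim that $G_1=D_1+T$ still explains $I_k(M)$. Since $G\subseteq G_1$, we have $I_k(G_1)\subseteq I_k(M)$.

For the other inclusion, suppose an inducing path of $G_1$ joins nodes $x,y$ that are nonadjacent in $M_1$. Each edge of $D_1$ that is not in $K$ appears in $K$ as a bidirected edge. Making these replacements gives a path in $G\cup K$ whose inner nodes are still colliders, and lie in
$$A=\mathrm{An}_{M_1}(x,y)\setminus\{x,y\}.$$
This path is open given $A$. However, $A$ separates $x,y$ in $M_1$ by (F2), and $I(G\cup K)=I(M_1)$ by Lemma 2. So there is no such inducing path.

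The MAG assigned to $G_1$ by (F2) therefore has only adjacencies of $M_1$. It also has the same ancestor relation, so it is a subgraph of $M_1$. Hence $I(M_1)\subseteq I(G_1)$, and the claim follows.

Now follow the reversals of (F4) from $M_1$ to $M$. All graphs in this sequence are $k$-closed. Before reversing $a\to b$, use Lemmas 7 and 4 to obtain an explaining network in which $a$ and $b$ have the same hidden parents. In that network the parents of $b$ are exactly $a$ and the parents of $a$. Reversing such an edge preserves all d-separations [1].

We end with an explaining network that has $h$ hidden nodes and the directed part of $M$. Lemma 5 turns it into an admissible labelling. ∎

### 5.4 Correctness and running time

If $\mathcal I$ has an explaining network, Lemma 2 shows that step B succeeds and that $M$ is reduced and $k$-closed. Conversely, if step B succeeds, replacing each bidirected edge of $M$ by a hidden parent gives an explaining network. Lemma 8 therefore proves part (a), provided step D is correct.

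Removing all labels outside $W$ preserves admissibility, and (A3) gives every node of $W$ a label. This proves (D0) and (D1).

For (D2), take an admissible labelling with two labels that is supported on $W$. If $u$ has both labels, then by (A2) so does every node reachable from $u$ within $W$. By (A1), none of these is apart from a node of $W$, so $u$ is free. Thus the non-free nodes of $W$ have one label each, and these labels solve the parity equations.

Conversely, any solution gives an admissible labelling. Condition (A1) holds because nodes of $W$ that are apart are both non-free. Condition (A2) holds because it is automatic when $u$ has a single label, and the children in $W$ of a free node are free. Condition (A3) is immediate.

For (D3), any labelling it returns is admissible. If an admissible $T^*$ exists, consider a trial that gives each essential edge a label shared by its ends under $T^*$. By (A2) for $T^*$, the inclusions $T(v)\subseteq T^*(v)$ persist through all replacements. So the final $T$ satisfies (A1), and the trial succeeds.

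Steps B and C make $O(t)$ separation checks in a known graph, each in polynomial time. Steps (D0)–(D2) are polynomial, and each trial of (D3) makes at most $nh$ replacements. This proves part (b).

### 5.5 Three hidden variables

For fixed $k$ and $h$, a pair $D,T$ is a polynomially checkable certificate, so the problem is in NP.

Let $\Gamma$ be a graph on $\{1,\dots,q\}$. We build a mixed graph $M_\Gamma$ with two childless nodes $a_j,b_j$ for each vertex $j$; call them *sinks*. The remaining nodes are parentless and have no spouses.

* Join $a_j\leftrightarrow b_j$ for every $j$.
* Add $k$ nodes $z_1,\dots,z_k$, each a parent of every sink.
* Give each sink $u$ a parent $p_u$ with no other child.
* Whenever sinks $u,v$ belong to distinct nonadjacent vertices of $\Gamma$, join $u\leftrightarrow v$ and add a new node whose only children are $u$ and $v$.

The device of explaining an edge by a new common parent is taken from [13, Proposition 3.12]. The graph has $n=k+O(q^2)$ nodes.

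A sink that is an inner node of a path is a collider. Hence nonadjacent sinks are separated by $\{z_1,\dots,z_k\}$, and all other nonadjacent pairs by the empty set. So $M_\Gamma$ is a $k$-closed MAG. The nodes $p_u$ put every arrowhead in an unshielded collider. So $M_\Gamma$ is reduced, and is the graph produced by step B from $\mathcal I=I_k(M_\Gamma)$. For fixed $k$, this list is computable in polynomial time.

The edges $a_j\leftrightarrow b_j$ are essential, as the set $\{z_1,\dots,z_k\}$ shows. The ends of every other bidirected edge have $k+1$ common parents, so those edges are inessential. Thus $m=q$.

Given an admissible labelling, colour $j$ with a label shared by $a_j$ and $b_j$. If $j$ and $l$ are adjacent in $\Gamma$, then $a_j$ and $a_l$ are apart, so the colouring is proper. Conversely, given a proper colouring, give $a_j$ and $b_j$ the colour of $j$ and leave all other nodes unlabelled. Any two nodes sharing a label are then spouses, so this labelling is admissible. By Lemma 8,
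$$h(\mathcal I)=\chi(\Gamma).$$

For fixed $h\ge3$, $h$-colourability is NP-complete, and under ETH it has no $2^{o(q)}$ algorithm [3]. For every $\delta>0$, approximating $\chi(\Gamma)$ within $q^{1-\delta}$ is NP-hard [19]. Since $m=q$ and $n=O(q^2)$ for fixed $k$, part (c) follows. ∎

## 6 Discussion and Concluding Remarks

The tests made by r(k)CIA determine a sharp lower bound on the number of hidden variables, and m(k)CIA constructs a network attaining it. The case $h=0$ recovers the decision result of Wienöbst and Liśkiewicz [15]. Polynomial time extends to one and two hidden variables and, unless P = NP, no further.

The hardness is not an effect of very small conditioning sets. The reduction uses only $O(q^2)$ nodes beyond $z_1,\dots,z_k$. If the data are presented by a MAG instead of a list, hardness for $h=3$ therefore persists for $k\ge n-n^{\varepsilon}$, for any fixed $\varepsilon>0$. The identity $h(\mathcal I)=\chi(\Gamma)$ also transfers gap results for colouring. For example, the main result of the recent preprint [7] would make it NP-hard to distinguish $h(\mathcal I)\le3$ from $h(\mathcal I)>c$, for every constant $c\geq 3$. The theorem does not rely on that preprint.

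The proofs of parts (a) and (b) use the bound $k$ only through the fact that a subset of a permitted conditioning set is permitted. They therefore hold for any nonempty family of conditioning sets closed under taking subsets. One example is the family of sets with at most a given number of joint states, which is the natural restriction for $\chi^2$ tests.

The results concern independence statements only. They do not treat selection bias, errors in the tests, or the other constraints that hidden variables can impose on a distribution. It remains open whether $h(\mathcal I)$ can be computed in time $2^{O(m)}\mathrm{poly}(n,t)$ when the number of hidden variables is unbounded.
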